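# A sharp limit on Hessian subsampling in proximal Newton-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsampled proximal Newton method of Liu, Hsieh, Lee and Sun reduces the error by a factor $\rho$ using one exact gradient and $O(d\log d/\rho^2)$ sampled Hessian rows, where $d$ is the feature dimension. We determine how far this can be improved. For fixed $\rho$, the number of rows needed lies between $d/\rho^2-(1+o(1))d$ and $d/\rho^2+2$. The lower bound allows any rule that selects rows by inspecting the whole data matrix, and any use of past gradients and samples. It holds already for $\ell_1$-regularized least squares. The upper bound holds for every convex regularizer, and rests on a proximal momentum step that keeps the heavy-ball rate. When the regularizer is a black box, we also show that rules which see the labels and the iterates gain at most a constant factor per iteration.

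## 1 Introduction

Consider the regularized finite sum
$$
\min_{w\in\mathbb R^d}\ F(w)=f(w)+R(w),\qquad f(w)=\sum_{i=1}^n f_i(x_i^\top w), \tag{1}
$$
with smooth convex losses $f_i$, a strongly convex sum $f$, and a closed proper convex regularizer $R$. Let $w^*$ be the minimizer and $H=\nabla^2f(w^*)$. We measure error in the norm $\|v\|_H=(v^\top Hv)^{1/2}$.

Liu et al. (2017) solve (1) by a proximal Newton method that computes gradients exactly and estimates the Hessian from $b$ rows drawn by leverage scores. Their local analysis gives a contraction factor $O(\sqrt{d\log d/b})$ per iteration. This trade-off sets the cost of their method: each iteration requires a pass over the data, and $b$ is the size of the subproblem.

One could hope to do much better by choosing the rows more carefully, reusing old rows, or correcting the sampled Hessian with past gradients. We prove that, with all of these allowed, a method that has seen $b_t$ rows by iteration $t$ can be forced to have relative error at least
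$$
\prod_{t=1}^T(1-o(1))\sqrt{\frac d{b_t+d}} .
$$
Conversely, one fixed set of $b$ rows gives the factor $\sqrt{d/b}$ for every data matrix and every regularizer. So the logarithm can be removed and the leading constant made equal to one, after which at most about $d$ further rows can be saved.

Section 2 gives the algorithm and defines the methods covered by the lower bounds. Section 3 reviews earlier work, and Section 4 states the results. The longer proofs are in the appendices.

## 2 Subsampled proximal Newton-type methods

> **Algorithm 1: Subsampled proximal Newton with momentum**
>
> **Input:** $w_0$, a subsampled Hessian $B\succ0$, and $\gamma\in(0,1)$.
>
> 1. Set $w_{-1}=w_0$ and $v_{-1}=v_0=-\nabla f(w_0)$.
> 2. For $t=0,\dots,T-1$, put $\hat w_t=w_t+\gamma^2(w_t-w_{t-1})$ and compute
> $$w_{t+1}=\arg\min_w\ (1-\gamma^2)\Big[\nabla f(w_t)^\top w+\tfrac12\|w-\hat w_t\|_B^2\Big]-\gamma^2v_{t-1}^\top w+R(w),$$
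> together with the subgradient $v_{t+1}\in\partial R(w_{t+1})$ that certifies optimality.
> 3. Return $w_T$.

We comment on the steps.

1. The subproblem has the same finite-sum form as that of Liu et al., so their inner solver applies. Only its linear term and a scale factor differ.
2. Its residual is
$$r_{t+1}=v_{t+1}-\gamma^2v_{t-1}+(1-\gamma^2)\big[\nabla f(w_t)+B(w_{t+1}-\hat w_t)\big]. \tag{2}$$
An exact solve has $r_{t+1}=0$, which determines $v_{t+1}$. An inexact solve returns any pair with $v_{t+1}\in\partial R(w_{t+1})$ and a small residual.
3. For $R=0$ the iteration becomes the preconditioned heavy-ball method after two steps. The delayed subgradient $v_{t-1}$ preserves its rate for general $R$.

The lower bounds use least squares, $f(w)=\frac12\|Xw-y\|^2$ with $H=X^\top X\succ0$. This $f$ is strongly convex and self-concordant, as Liu et al. require. We split a method into a *sampler* and an *optimizer*. Both are arbitrary measurable maps, have unlimited computing power and memory, and may share random coins.

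**Definition 1 (Hessian-based method).** Fix $b_1\le\dots\le b_T$ and $s$. The sampler reads all of $X$ and outputs a list of $b_T$ distinct row indices and a string of $s$ bits. The optimizer is given this output, $R$ and $w_0$. In iteration $t$ it receives $\nabla f(w_{t-1})$ and the first $b_t$ rows of the list, and chooses $w_t$.

The string can hold the sampling weights in finite precision, or anything else about $X$. The Hessian of a quadratic does not depend on the iterate, so all its samples can be drawn in advance. Definition 1 therefore includes the method of Liu et al., volume sampling, deterministic sparsifiers, Hessian averaging and quasi-Newton corrections. A product with the exact Hessian counts as a gradient.

A sampler that knew both $y$ and $R$ could write down $w^*$, so something must be withheld from it. The second class withholds only the part of $R$ that has not yet been explored.

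**Definition 2 (Interactive method).** Each iteration has two phases.

- In the *data phase*, the sampler sees $X$, $y$ and the optimizer's whole history, and sends rows and bits. The optimizer evaluates $\nabla f$ at points of its choice.
- In the *subproblem phase*, the optimizer submits strongly convex quadratics $q$ to an oracle, which returns the minimizer of $q+R$ and the value of $R$ there. The optimizer then chooses $w_t$.

Neither party has other access to $R$, and message sizes are fixed in advance. In total the method uses at most $b$ rows, $s$ bits, $G$ gradients and $Q$ oracle calls.

## 3 Related work

### 3.1 First-order methods

Let $\chi$ be the condition number of $H$ relative to $B$. On quadratics with $R=0$, the heavy-ball method contracts by $(\sqrt\chi-1)/(\sqrt\chi+1)$ (Polyak, 1964). For composite problems with general smooth $f$, the optimal factor is $1-1/\sqrt\chi$ (Drori and Taylor, 2022; Upadhyaya et al., 2026). This is about twice as large when $\chi$ is near one, which here would cost four times as many rows.

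Peaceman–Rachford splitting attains the heavy-ball factor for every $R$, but it needs the proximal map of $f$ (Lions and Mercier, 1979; Giselsson and Boyd, 2017). Our analysis borrows its reflected variables, and the feedback viewpoint of Lessard et al. (2016), while using only gradients of $f$.

### 3.2 Newton-type methods

The closest work concerns sketched least squares without a regularizer. Ozaslan et al. (2019) obtain the factor $\sqrt{d/b}$ by adding momentum to a random sketch. Lacotte and Pilanci (2020) show that this factor is asymptotically optimal for a Gaussian sketch among preconditioned first-order methods. Dereziński et al. (2021) obtain it with sparse sketches, and Na et al. (2023) obtain superlinear rates by averaging Hessians. Li et al. (2020) refine the sample bound of Liu et al. using an effective dimension.

These results fix the distribution of the sample and the form of the update. The lower bounds of Arjevani and Shamir (2017) assume oblivious indices and structured updates. Our lower bounds make none of these assumptions.

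### 3.3 Deterministic row sampling

Algorithm 1 uses the following sparsifier.

**Theorem 3 (Batson et al., 2012).** Let $A=\sum_ia_ia_i^\top\succ0$ be $d\times d$, let $b>d$ be an integer, and put $\gamma=\sqrt{d/b}$. There are weights $c_i\ge0$, at most $b$ of them nonzero and computable in polynomial time, such that $B=\sum_ic_ia_ia_i^\top$ satisfies
$$(1-\gamma)^2B\preceq A\preceq(1+\gamma)^2B .$$

Lower bounds on sparsifiers, such as that of Srivastava and Trevisan (2018), do not limit convergence rates. An optimizer needs its Hessian model to be accurate only along the steps it takes.

### 3.4 Lower-bound techniques

Braverman et al. (2020) showed that a Wishart matrix retains a smaller Wishart block after adaptive matrix-vector queries. We use the inverse Wishart law, which is stable under both queries and row samples. To handle data-dependent samplers we run many instances on the same data. This is a standard argument against preprocessing (see Chung et al., 2020). The nested regularizer in Theorem 7 follows the multiscale constructions of Nemirovski and Yudin (1983).

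## 4 Convergence analysis

### 4.1 Preliminaries on random designs

The inverse Wishart law $\mathrm{IW}_k(M,\Psi)$, for $M\ge k$, has density proportional to
$$(\det H)^{-(M+k+1)/2}\exp\big(-\tfrac12\operatorname{tr}\Psi H^{-1}\big)$$
on positive definite $k\times k$ matrices. The hard design is
$$X=UH^{1/2},\qquad H\sim\mathrm{IW}_d(d,I), \tag{3}$$
where $U$ is an independent, uniformly random $n\times d$ matrix with orthonormal columns. Any fixed set of its rows is nearly Gaussian.

**Lemma 4.** Let $U_S$ consist of $b$ fixed rows of $U$, and let $n'=n-b-d-1>0$. The density of $\sqrt{n'}\,U_S$ is at most $(n/n')^{bd/2}$ times the standard Gaussian density.

The main estimate concerns many linear systems with one common matrix. Put $b_0=0$ and $\Pi=\prod_{t=1}^Td/(b_t+d)$.

**Lemma 5.** Let $0<\delta\le1/20$, $1\le T\le\delta d$, $m=\lfloor\delta d/T\rfloor$ and $p=\lfloor\delta d\rfloor$. Draw $H\sim\mathrm{IW}_d(d,I)$, and show a player independent vectors $g_1,\dots,g_m\sim N(0,H)$. In round $t$, the player sees $b_t-b_{t-1}$ further independent $N(0,H)$ samples and then makes $m$ adaptive queries $z\mapsto Hz$. If $z_1,\dots,z_m$ are the queries of round $T$, then
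$$\mathbb E\prod_{j=1}^m\|z_j-H^{-1}g_j\|_H^{-2p}\le\Big(\frac{e^{18\delta T}}{d\,\Pi}\Big)^{mp}.$$

### 4.2 Lower bounds

**Theorem 6.** Let $R$ be affine on a neighborhood of $w_0$. Let $0<\delta\le1/20$, $1\le T\le\delta d$ and $\bar b=b_T+d$, and assume
$$\Lambda:=s+\bar b\log n+2\bar b^2d/n\ \le\ \delta^3d^2/8 .$$
There is a distribution of least-squares problems on which every Hessian-based method satisfies
$$\|w_T-w^*\|_H\ \ge\ \|w_0-w^*\|_H\prod_{t=1}^Te^{-10\delta}\sqrt{\frac d{b_t+d}}$$
with probability at least $1-3e^{-\delta^2d/4}$.

The theorem applies to $R=0$, to the $\ell_1$ penalty, and to any constraint set with nonempty interior. On these instances the relative objective gap is at least the square of the displayed product.

The ranges of $T$ and $b_T$ are necessary up to constants and logarithms. Indeed, $d+1$ gradients determine $H$. By Carathéodory's theorem, so do $d(d+1)/2$ rows with real weights.

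For a black-box regularizer, adapting the sample to the run changes only the constant.

**Theorem 7.** There is an absolute constant $c>0$ with the following property. Suppose that $b\ge d\ge2$ and
$$b\log b+s+d\big(G+T\log b+\log(Q+1)\big)\le cd^2 .$$
There is a distribution of regularized least-squares problems, with $n=16b$ and $w_0=0$, on which every interactive method satisfies
$$\|w_T-w^*\|_H\ge\big(c\sqrt{d/b}\big)^T\|w_0-w^*\|_H$$
with probability at least $1-e^{-cd}$.

### 4.3 Analysis of Algorithm 1

**Theorem 8.** Let $f$ be quadratic with $(1-\gamma)^2B\preceq H\preceq(1+\gamma)^2B$. For every $R$ and every $w_0$, Algorithm 1 with exact solves satisfies
$$\|w_T-w^*\|_H\le\frac{2\gamma^T}{1-\gamma}\,\|w_0-w^*\|_H .$$

The rate persists in the local phase studied by Liu et al., with self-concordant $f$ and inexact solves.

**Corollary 9.** Let $f$ be self-concordant and $\sqrt{d/b}<\rho<1$. Obtain $B$ by applying Theorem 3 to $\nabla^2f(w_0)$, and run Algorithm 1 with $\gamma=(\rho+\sqrt{d/b})/2$. There are $\bar\lambda,\theta,K>0$, depending only on $\rho$ and $d/b$, for which the conditions
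$$\|w_0-w^*\|_H\le\bar\lambda,\qquad\|r_{t+1}\|_{B^{-1}}\le\theta\|w_{t+1}-w_t\|_B\quad(t\ge0)$$
imply $\|w_T-w^*\|_H\le K\rho^T\|w_0-w^*\|_H$ for all $T$.

Combining the bounds gives the optimal sample size and iteration count.

**Theorem 10.** Consider Hessian-based methods with $O(\log n)$ bits per sampled row that succeed with probability at least $1/2$ on every regularized least-squares problem.

1. Fix $\rho\in(0,1)$ and $K\ge2/(1-\rho)$. Let $b^*$ be the least total number of rows for which relative error $K\rho^T$ can be guaranteed for every $T$. As $d\to\infty$,
$$d/\rho^2-(1+o(1))d\ \le\ b^*\ \le\ d/\rho^2+2 .$$
2. Allow $b\ge2d$ new rows per iteration, and let $L=\log(1/\epsilon)\ge2$. If $bL\log d=o(d^2)$, the optimal number of iterations for relative error $\epsilon$ is
$$\Theta\Big(1+\frac L{\log(bL/d)}\Big).$$

**Proof.** We first check that the weights of Theorem 3 can be written with few bits. Given a small $\eta>0$, discard the rows with leverage score below $\eta/n$. Their total contribution is at most $\eta H$. Apply Theorem 3 to the remaining rows. Since $B\preceq(1-\gamma)^{-2}H$, each weight is at most $n/(\eta(1-\gamma)^2)$. Rounding the weights up to multiples of $\eta$ adds at most $\eta H$ to $B$.

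For part 1, take $b=\lceil d/\rho^2\rceil+1$. The extra row absorbs both errors for some $\eta=1/\mathrm{poly}(d)$, so Theorem 8 applies with $\gamma=\rho$.

Conversely, suppose that $b\le(\rho^{-2}-1-\eta')d$ for a fixed $\eta'>0$. Choose constants $\delta$ and $T$ so that $(e^{-10\delta}\sqrt{d/(b+d)})^T>K\rho^T$. With $n=d^2$ and $d$ large, Theorem 6 contradicts the guarantee.

For the lower bound in part 2, we may assume $T\le L$. Theorem 6 with $\delta=1/20$, $n=d^3$ and $b_t=bt$ gives $\epsilon\ge(d/(6bT))^{T/2}$. Hence $T\ge2L/\log(6bL/d)$.

For the upper bound, take $T\ge8$ even. Spend $T/2$ iterations receiving a sparsifier with $bT/2$ rows, and then run Algorithm 1 for $T/2$ iterations. Allowing for rounding, the error is $O((3d/(bT))^{T/4})$. This is at most $\epsilon$ for some $T$ of the stated order. ∎

## 5 Summary and discussion

A Hessian sample of $b$ rows buys a contraction of $\sqrt{d/b}$ per exact gradient for every convex regularizer, and no Hessian-based rule improves the leading constant when $d\ll b\ll d^2/\log d$. Within this class, and with $b=d\,\mathrm{polylog}(d)$, the $\log(1/\epsilon)$ passes of Liu et al. can be reduced only by a doubly logarithmic factor.

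Three points remain open. There is a gap of $d$ rows in Theorem 10, and the constant in Theorem 7 is not sharp. Our bounds also count gradients and rows, so they do not settle the arithmetic cost $d\sqrt{\kappa d}$ of the inner solver of Liu et al. In particular, the sparsifier of Theorem 3 is more expensive to compute than a leverage-score sample.

## Appendix A. Proof of Lemma 4

On the set $Z^\top Z\prec I$, the matrix $Z=U_S$ has density (Eaton, 1989, Chapter 7)
$$\pi^{-bd/2}\prod_{j=1}^d\frac{\Gamma((n-j+1)/2)}{\Gamma((n-b-j+1)/2)}\ \det(I-Z^\top Z)^{n'/2}.$$
Since $(\log\Gamma)'(x)\le\log x$, each ratio is at most $(n/2)^{b/2}$. Also $\det(I-Z^\top Z)\le e^{-\|Z\|_F^2}$. The density is therefore at most $(n/2\pi)^{bd/2}e^{-n'\|Z\|_F^2/2}$. This is $(n/n')^{bd/2}$ times the density of independent $N(0,1/n')$ entries. ∎

## Appendix B. Proof of Lemma 5

Write $\mathsf B(a,N)$ for the law $\mathrm{Beta}(a/2,(N-a)/2)$. For $2p<a$, its moment of order $-p$ is
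$$\prod_{i=1}^p\frac{N-2i}{a-2i}\le\Big(\frac{N-2p}{a-2p}\Big)^p. \tag{4}$$
A vector $x\in\mathbb R^l$ with density proportional to $(1+\|x\|^2)^{-N/2}$ is a standard Gaussian vector divided by an independent $\chi_{N-l}$ variable. So, for a subspace $W$ of dimension $a$ with orthogonal projector $P_W$,
$$\frac{\|P_Wx\|^2}{1+\|x\|^2}\sim\mathsf B(a,N). \tag{5}$$

**The invariant.** Let $V$ be the span of the queries so far, let $E=(HV)^\perp$, and let $k=\dim E$. Then $\mathbb R^d=V\oplus E$, and the two summands are $H$-orthogonal. The player knows $HV$, so only the quadratic form $H|_E$ is unknown. If a query lies in $V$, we make an additional query outside $V$, so that every query lowers $k$ by one.

We show by induction that, given the history,
$$H|_E\sim\mathrm{IW}_k(M,\Psi),$$
where $\Psi$ is known and $M$ is $d$ plus the number of steps so far. A step is a sample, a query, or the arrival of one $g_j$.

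Let the columns of $J$ be the vectors $g_j$ seen so far, restricted to $E$ as linear functionals. Let $\mathcal J$ be their span. We track
$$D=\det(J^\top\Psi^{-1}J),$$
which starts at $1$. At each step, choose coordinates on $E$ in which $\Psi=I$, and put $N=M+1$.

*A sample.* Given $H$, its restrictions to $V$ and $E$ are independent, and the first has known covariance. Let $x$ be the second. Multiplying the inverse Wishart and Gaussian densities gives the posterior $\mathrm{IW}_k(N,I+xx^\top)$. Integrating out $H|_E$ shows that $x$ has density proportional to $(1+\|x\|^2)^{-N/2}$. By the matrix determinant lemma and (5), $D$ is multiplied by
$$1-\frac{\|P_{\mathcal J}x\|^2}{1+\|x\|^2}\sim\mathsf B(N-m,N).$$

*Arrival of $g_j$.* This is a sample $x$ that is also appended to $J$, and here $k=d$. Appending it multiplies $D$ by $\|P_{\mathcal J^\perp}x\|^2$. The change of $\Psi$ then divides $D$ by $1+\|x\|^2$. The combined factor has law $\mathsf B(d-j+1,d+j)$.

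*A query.* Only its component in $E$ gives new information. Take the first coordinate vector $e_1$ along this component, and write
$$H|_E=\begin{pmatrix}h&hx^\top\\hx&H'+hxx^\top\end{pmatrix}.$$
The answer reveals $(h,x)$. This change of variables has Jacobian $h^{k-1}$, and
$$\det(H|_E)=h\det H',\qquad\operat{tr}\,(H|_E)^{-1}=h^{-1}+\operatorname{tr}\big((I+xx^\top)H'^{-1}\big).$$
Hence $H'$ has conditional law $\mathrm{IW}_{k-1}(N,I+xx^\top)$, and $x\in\mathbb R^{k-1}$ has density proportional to $(1+\|x\|^2)^{-N/2}$.

The new space is $E'=\{(-x^\top a,a):a\in\mathbb R^{k-1}\}$. In the coordinate $a$, the forms $H$ and $\Psi$ restrict to $H'$ and $I+xx^\top$. So the invariant holds with $\Psi|_{E'}$.

Let $u=(1,x)/\sqrt{1+\|x\|^2}$. Restricting the functionals to $E'=u^\perp$ multiplies $D$ by $1-\|P_{\mathcal J}u\|^2$. Before the answer arrives, fix a subspace $W$ of dimension $k-1-m$ orthogonal to $\mathcal J$ and $e_1$. Whatever the query, the factor is then at least
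$$\|P_Wu\|^2\sim\mathsf B(k-1-m,N).$$

**Moments.** Each law above is conditional on the past, so the bounds (4) multiply. Let $M_*$ be the final value of $M$. Using $m,mT,p\le\delta d$, the three kinds of step contribute the following factors to $\mathbb E D^{-p}$.

- The arrivals contribute at most $\big(\frac{1+\delta}{1-3\delta}\big)^{mp}$.
- The queries of round $t$ contribute at most $\big(\frac{(1+2\delta)(b_t+d)}{(1-4\delta)d}\big)^{mp}$.
- The samples contribute at most the telescoping product
$$\prod_{N=d+m+1}^{M_*}\Big(\frac{N-2p}{N-m-2p}\Big)^p\le\Big(\frac{M_*}{(1-2\delta)d}\Big)^{mp}.$$

**Passing to the errors.** At the end, let $\Xi=J^\top(H|_E)^{-1}J$. Given the history, $\Xi$ is Wishart with $M_*$ degrees of freedom and scale $J^\top\Psi^{-1}J$. By Bartlett's decomposition, $\det\Xi/D$ is a product of independent chi-square variables with $M_*,\dots,M_*-m+1$ degrees of freedom. Its moment of order $-p$ is at most $((1-3\delta)M_*)^{-mp}$.

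The factors $M_*$ cancel. Since $(1-x)^{-1}\le e^{5x/4}$ on $[0,1/5]$, we obtain
$$\mathbb E(\det\Xi)^{-p}\le\Big(\frac{e^{11\delta+7\delta T}}{d\,\Pi}\Big)^{mp}.$$
Finally, $Hz_j$ vanishes on $E$, so
$$\Xi_{jj}=\max_{0\ne a\in E}\frac{((g_j-Hz_j)^\top a)^2}{a^\top Ha}\le\|z_j-H^{-1}g_j\|_H^2 .$$
Hadamard's inequality $\det\Xi\le\prod_j\Xi_{jj}$ completes the proof. ∎

## Appendix C. Proof of Theorem 6

We may fix the method's coins. First let $R=0$ and $w_0=0$. Draw $X$ from (3), draw $g\sim N(0,H)$, and set $y=XH^{-1}g$. Then $\nabla f(w)=Hw-g$ and $w^*=H^{-1}g$.

Call a run *successful* if
$$\|w_T-w^*\|_H^2\le\tau:=e^{-19\delta T}d\,\Pi,$$
and let $P(X)$ be the probability of success given $X$. Run the method on $m$ independent copies of $g$ with the same $X$, where $m$ and $p$ are as in Lemma 5. The sampler's output is the same in all these runs. By Jensen's inequality,
$$(\mathbb EP)^m\le\mathbb EP^m\le\sum_{\omega}\Pr[\text{all $m$ runs succeed when the optimizer is given }\omega]. \tag{6}$$
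The sum is over the at most $2^sn^{b_T}$ possible sampler outputs $\omega$.

In each term, the list of rows is fixed and does not depend on $X$. By Lemma 4, we may replace these rows by independent $N(0,H/n')$ vectors, at the cost of a factor
$$(n/n')^{b_Td/2}\le\exp(2\bar b^2d/n).$$
Here we used $n'=n-\bar b-1\ge n/2$, which follows from the assumption on $\Lambda$.

Now execute the $m$ runs in lockstep, querying each run's $w_t$ in round $t$. This is a strategy for the player in Lemma 5. Markov's inequality bounds the probability that all runs succeed by
$$\Big(\frac{\tau e^{18\delta T}}{d\,\Pi}\Big)^{mp}=e^{-\delta Tmp}.$$
Since $m\ge\delta d/(2T)$ and $p\ge\delta d/2$, (6) gives
$$\mathbb EP\le\exp(\Lambda/m-\delta Tp)\le e^{-\delta^2dT/4}.$$
Moreover, $\|w^*\|_H^2\sim\chi_d^2$ exceeds $e^\delta d$ with probability at most $e^{-\delta^2d/4}$. Outside these two events, the squared relative error is at least $e^{-20\delta T}\Pi$, as claimed.

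For general $R$, let $a$ be its gradient at $w_0$, and put $y=Xw_0+XH^{-1}(a+\eta g)$. Then
$$\nabla f(w_0+\eta z)=\eta(Hz-g)-a,$$
so the preceding argument applies in the variable $z$. Choose the constant $\eta>0$ so small that $w_0+\eta H^{-1}g$ lies in an open ball on which $R$ is affine, except with probability $e^{-\delta^2d/4}$. Whenever it does, that point is $w^*$. ∎

## Appendix D. Proof of Theorem 7

**The instance.** Let $X$ have independent $N(0,1/n)$ entries, with $n=16b$, and let $y=0$. Put $A=H+I$. By the standard bounds on Gaussian singular values, the event
$$\mathcal G=\{I/4\preceq H\preceq4I\}$$
has probability at least $1-2e^{-n/32}$.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For a unit vector $u$, let $\phi_u(w)=\psi(\|w\|)\,u^\top w$. Choose an absolute constant $\vartheta\le1/8$ with $\vartheta\|\nabla^2\phi_u\|\le1$ everywhere. Set
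$$\varepsilon=\tfrac1{400}\sqrt{d/b},\qquad\sigma=\vartheta\varepsilon/10,\qquad\ell_t=\sigma^{t-1}.$$
Draw independent uniform unit vectors $u_1,\dots,u_T$, and define
$$R_t(w)=\tfrac12\|w\|^2-\vartheta\sum_{j\le t}\ell_j^2\,\phi_{u_j}\Big(\frac{w-o_j}{\ell_j}\Big),\qquad w_t^*=\vartheta A^{-1}\sum_{j\le t}\ell_ju_j .$$

The centers $o_j$ are chosen as follows. Fix a $\vartheta\sigma$-net $\mathcal N$ of the unit ball with at most $(3/(\vartheta\sigma))^d$ points. Let $o_1=0$, and let $o_{t+1}\in o_t+\ell_t\mathcal N$ be within $\vartheta\ell_{t+1}$ of $w_t^*$. This is possible because, inductively, $\|w_t^*-o_t\|\le2\vartheta\ell_t\le\ell_t/4$.

The ball of radius $\ell_{t+1}$ about $o_{t+1}$ lies inside the ball of radius $\ell_t/2$ about $o_t$, where the first $t$ perturbations are affine. At any point, therefore, at most one perturbation has a nonzero Hessian. It follows that $R_t$ is convex and that $w_t^*$ minimizes $f+R_t$. We take $R=R_T$, so $w^*=w_T^*$ and $\|w^*\|\le1/4$.

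**Reduction to one iteration.** Fix the method's coins, and consider the modified run in which the oracle uses $R_t$ during iteration $t$. Call the oracle's minimizers in that iteration, together with $w_t$, the *candidates*. Let $\mathcal H_t$ be the event that some candidate is within $2\ell_{t+1}$ of $w_t^*$.

If no $\mathcal H_t$ occurs, then $R=R_t$ near every candidate of iteration $t$. By convexity, the modified run is then the true run, and $\|w_T-w^*\|>2\sigma^T$. On $\mathcal G$ this gives the claimed error bound. It suffices to prove $\Pr[\mathcal H_t\cap\mathcal G]\le e^{-\Omega(d)}$ for each $t$.

Condition on $u_1,\dots,u_{t-1}$, and let $h=\sum_{j<t}\ell_ju_j/\ell_t$. On $\mathcal H_t\cap\mathcal G$, some candidate divided by $\vartheta\ell_t$ is a vector $z$ with
$$\|Az-u_t-h\|\le\varepsilon. \tag{7}$$

**One guess.** Suppose that a player knows a fixed set of at most $b$ rows and has made at most $d/8$ adaptive products with $H$. It receives a fresh uniform $u_t$ and chooses $z$. We claim that, on $\mathcal G$, (7) requires an event of conditional probability at most $3e^{-c_0d}$, with $c_0>0$ absolute.

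Let $Y$ consist of the remaining rows, and let $V$ be the span of the queries. We also reveal $Yv$ and $Y^\top Yv$ for each query $v$. By Gaussian conditioning, the block of $Y$ mapping $V^\perp$ to $(YV)^\perp$ still has independent $N(0,1/n)$ entries.

Let $z_\perp$ be the projection of $z$ on $V^\perp$, and let $\zeta$ be the projection of $Yz_\perp$ on $(YV)^\perp$. Each of the following inequalities fails with probability at most $e^{-c_0d}$:
$$\operatorname{dist}(u_t+h,AV)\ge\tfrac12,\qquad\|\zeta\|\ge\tfrac12\|z_\perp\|,\qquad\|Az-u_t-h\|\ge\tfrac12\|\zeta\|\sqrt{d/n}.$$

The first follows by projecting $u_t$ on the orthogonal complement of $AV$ and $h$, which has dimension at least $3d/4$. The second is a chi-square bound in dimension at least $n/2$. For the third, condition on $Yz$. The projection of $Az-u_t-h$ on $(V+\mathbb Rz)^\perp$ is then a fixed vector plus a centered Gaussian with covariance $\|\zeta\|^2I/n$. Anderson's inequality and a chi-square bound apply.

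If all three inequalities hold, then $\mathcal G$ and (7) give $5\|z_\perp\|\ge1/2-\varepsilon\ge1/4$. Hence $\|Az-u_t-h\|\ge\sqrt{d/b}/320>\varepsilon$, a contradiction. This proves the claim. Whether one of the inequalities failed is determined once $z$ has been added to the queries.

**Removing the sampler.** Record the sampler's bits and row indices through the data phase of iteration $t$, and the net points defining $o_2,\dots,o_t$. This record is a function of $X$ and does not depend on $u_t$. The logarithm of its number of possible values is
$$\Lambda'=O(s+b\log b+Td\log b)=O(cd^2).$$

Repeat the subproblem phase with $m=\lfloor d/16\rfloor$ independent copies of $u_t$. Fix a record, and fix the index of one candidate in each repetition. These candidates can be computed from a fixed set of rows and $G\le d/16$ products with $H$.

Apply the claim to the $m$ candidates in turn, querying each after it is chosen. As in (6), Jensen's inequality and a union bound give
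$$\Pr[\mathcal H_t\cap\mathcal G]^m\le e^{\Lambda'}\big(3(Q+1)e^{-c_0d}\big)^m .$$
For small enough $c$, the hypothesis forces $d$ to be large and gives $\Pr[\mathcal H_t\cap\mathcal G]\le e^{-c_0d/2}$. Summing over $t\le T\le d$ finishes the proof. ∎

## Appendix E. Proof of Theorem 8

Change coordinates so that $B=I$, and write $H=(1+\gamma^2)I+2\gamma S$ with $S$ symmetric and $\|S\|\le1$. Put
$$C=(I-S^2)^{1/2},\qquad\alpha=(1-\gamma^2)^{-1},\qquad v^*=-\nabla f(w^*),$$
and define
$$e_t=w_t-w^*,\qquad e_t^\pm=e_t\pm\alpha(v_t-v^*).$$
For $t\ge1$, monotonicity of $\partial R$ gives $\|e_t^-\|\le\|e_t^+\|$, and hence $\|e_t\|\le\|e_t^+\|$.

Multiply (2) by $\alpha$ and subtract the same identity at $(w^*,v^*)$. With $r_{t+1}=0$, this gives
$$e_{t+1}^+=-\gamma S(e_t^++e_t^-)-\gamma^2e_{t-1}^- . \tag{8}$$
The initialization gives $e_0^-=2\alpha(I+\gamma S)e_0$ and $e_1^+=-2\alpha\gamma(S+\gamma I)e_0$.

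Define $q_1=2\alpha\gamma Ce_0$ and $q_{t+1}=\gamma(Ce_t^--Sq_t)$. We claim that
$$Cq_t=Se_t^++\gamma e_{t-1}^-\qquad(t\ge1). \tag{9}$$
For $t=1$, both sides equal $2\alpha\gamma C^2e_0$. If (9) holds at $t$, then (8) gives
$$\begin{pmatrix}e_{t+1}^+\\q_{t+1}\end{pmatrix}=\gamma\begin{pmatrix}-S&-C\\C&-S\end{pmatrix}\begin{pmatrix}e_t^-\\q_t\end{pmatrix}. \tag{10}$$
Thus $Se_{t+1}^++\gamma e_t^-=\gamma(C^2e_t^--SCq_t)=Cq_{t+1}$, which proves the claim.

The block matrix in (10) is orthogonal, since $S$ and $C$ commute and $S^2+C^2=I$. Therefore $\mathcal E_t=(\|e_t^+\|^2+\|q_t\|^2)^{1/2}$ satisfies $\mathcal E_{t+1}\le\gamma\mathcal E_t$. Also
$$\mathcal E_1^2=4\alpha^2\gamma^2\,e_0^\top\big[(S+\gamma I)^2+C^2\big]e_0=4\alpha^2\gamma^2\|e_0\|_H^2 .$$
We conclude that $\|e_T\|_H\le(1+\gamma)\mathcal E_T\le2\gamma^T\|e_0\|_H/(1-\gamma)$. ∎

## Appendix F. Proof of Corollary 9

We keep the notation of Appendix E. The constants $K_1,K_2$ below depend only on $\rho$ and $d/b$.

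Self-concordance gives $(1-\bar\lambda)^2H\preceq\nabla^2f(w_0)\preceq(1-\bar\lambda)^{-2}H$. Since $\gamma>\sqrt{d/b}$, a small $\bar\lambda$ keeps $\|S\|$ bounded away from $1$, so $C^{-1}$ is bounded. We now define $q_t$ by (9).

The right side of (8) acquires the term
$$\xi_t=\alpha r_{t+1}-\big(\nabla f(w_t)-\nabla f(w^*)-He_t\big).$$
By self-concordance, the bracket has $H^{-1}$-norm at most $\|e_t\|_H^2/(1-\|e_t\|_H)$. Accordingly, (10) acquires the term $(\xi_t,C^{-1}S\xi_t)$, whose norm is $\|C^{-1}\xi_t\|$. So, while $\mathcal E_t\le1/4$,
$$\mathcal E_{t+1}\le\gamma\mathcal E_t+K_1\big(\mathcal E_t^2+\theta\mathcal E_t+\theta\mathcal E_{t+1}\big).$$
The same estimates at the first step give $\mathcal E_1\le K_2(\|e_0\|_H+\theta\mathcal E_1)$.

Since $\gamma<\rho$, we can choose $\theta$ and $\bar\lambda$ small enough that $\mathcal E_1\le2K_2\|e_0\|_H$ and, by induction, $\mathcal E_{t+1}\le\rho\mathcal E_t$ for all $t\ge1$. The result follows from $\|e_T\|_H\le2\mathcal E_T$. ∎
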